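\documentclass[journal,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\E}{\mathbb E}
\newcommand{\bd}{\bar\delta}
\newcommand{\eps}{\epsilon}

\begin{document}
\title{Data Privacy for Adaptively Chosen $\rho$-Recoverable Functions with Correlated Responses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A querier asks for the values of $n$ functions of a user's finite-valued data, choosing each $k$-valued function after seeing the earlier responses. The user may correlate its responses, but for every data value and every query strategy each response must be correct with probability at least $\rho<1$. When all $k$-valued functions may be asked, we determine the largest probability of error that the user can force in estimating the data or a predicate of it. An explicit formula gives it to within $17(1-\rho)^{-1}(\ln(3kn)/n)^{1/3}$, uniformly over data alphabets and priors. For a fixed prior this yields the exact limit in $n$, which is positive. For unlimited queries from any given family, and any loss with finitely many possible estimates, a single randomized release is shown to be optimal. Finally, if the queries come in $R$ batches of unlimited size and $\rho=1/k+\gamma$, $\gamma>0$, the querier succeeds with probability of order $\min\{\gamma,R\gamma^2\}$, for fixed $k$ and priors whose largest probability is small enough. The leading constant is found when $R\gamma$ is small.
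\end{abstract}

\section{Introduction}

A user holds data, modeled as a finite-valued random variable (rv) whose probability mass function (pmf) is public, and answers a querier's questions about it. Each question names a function of the data, and each answer must be right with probability at least $\rho$. The user spends its remaining freedom on keeping the querier from guessing the data. Nageswaran and Narayan~\cite{NN} introduced this problem and solved it for one response. They also bounded the privacy of conditionally independent responses about one fixed function. They set aside the case of an adversarial querier, who asks about different functions so as to isolate the data value.

That case decides whether privacy of this kind survives composition. With conditionally independent responses and $\rho>1/2$ it does not, since majority votes eventually reveal every function value. We show that it does survive if the user may correlate its responses, and we determine how much is left. Suppose that the querier may ask for any $k$-valued function. Let $p$ be the pmf of the protected rv, $p^*$ its largest value and $T$ a set of $k$ most likely outcomes. Our main result, Theorem~\ref{thm:main}, is that for $\rho<1$ the maximum privacy after $n$ adaptively chosen queries is
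\begin{equation}\label{eq:psi}
\Psi_n(\rho)=\min\Bigg\{1-p^*,\ (1-\rho)p(T)+\sum_{y\notin T}p(y)\min\Big\{1,\frac{1-\rho}{\delta_n(y)}\Big\}\Bigg\},
\end{equation}
up to an error that vanishes with $n$ uniformly over all alphabets and priors. Here $\delta_n(y)$ is the error rate at which a $k$-ary symmetric channel has capacity $\frac1n\ln\frac1{p(y)}$. The alphabet may thus be exponentially large in $n$. At $n=1$ the formula is exact, by~\cite{NN}. For a fixed prior, privacy decreases to
\begin{equation}\label{eq:floor}
\Psi_\infty(\rho)=\min\Big\{1-p^*,\ (1-\rho)\,\frac{k-p(T)}{k-1}\Big\}.
\end{equation}
Two further results explain this limit. For an arbitrary family of queries and a general loss, an unlimited interaction is equivalent to a single release of a point of a polytope (Theorem~\ref{thm:family}). And when the responses are only slightly better than guesses and the prior is diffuse, the querier's success is governed by the number of rounds of adaptivity, however many queries each round contains (Theorem~\ref{thm:rounds}).

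Our recoverability requirement is that of~\cite{NN}, imposed on each response. It is conditional on the data value but not on earlier responses. Since the user does not know how the queries are chosen, it must hold for every query strategy. A user who stores and repeats its answers, as in~\cite{RAPPOR}, meets it for a fixed function. For many functions, stored answers can fail it, because the querier may single out one that is likely to be wrong. Proposition~\ref{prop:known} shows that for diffuse priors~\eqref{eq:psi} remains valid under a much weaker requirement.

Guessing-based privacy has been optimized for a single release in~\cite{NN,NNlist,ADAL}, and adaptive attacks on a given memoryless mechanism are analyzed in~\cite{BP}. Our problem is also a game of twenty questions with a liar, or of coding with feedback~\cite{Berlekamp,Rivest}; see~\cite{DFKM} for general priors and~\cite{GZ} for list decoding. These works put a hard limit on the number of lies. Closest to~\eqref{eq:psi} are the $\varepsilon$-capacities of arbitrarily varying channels under average state constraints, due to Csisz\'ar and Narayan~\cite{CN}. Our achievability scheme borrows from that setting the idea of spending the whole noise budget on a fraction of the occasions. There the code is random and hidden from the jammer. Here the user knows the data and sees every query, and the main work is a converse against such a user. It combines random list codes~\cite{Elias}, Graham's scheduling rule~\cite{Graham} and multiplicative updates as in~\cite{CMS}. For one round, quadratic dependence on the advantage is familiar from list decoding~\cite{Blinovsky,GL}, as is the use of a plurality vote among several candidates.

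In differential privacy, composition is understood exactly~\cite{KOV}, and reconstruction attacks~\cite{DN,SU} show that too many accurate answers expose a database. The results below give a composition theorem and a matching attack when accuracy is the constraint and the probability of a wrong guess is the objective.

Section~\ref{sec:prelim} gives the model. Section~\ref{sec:main} proves~\eqref{eq:psi} and~\eqref{eq:floor}. Restricted families of queries are treated in Section~\ref{sec:family} and batched queries in Section~\ref{sec:rounds}. Section~\ref{sec:disc} lists limitations and open questions.

\section{Preliminaries}\label{sec:prelim}

The data is a rv $X$ with values in a set $\cX$ of size $r$ and a positive pmf $P_X$. Privacy is sought for a predicate $Y=h(X)$, where $h$ maps $\cX$ onto $\cY$ and $|\cY|\ge2$; the choice $Y=X$ is included. Let $p$ be the pmf of $Y$, let $p^*=\max_yp(y)$, and let $T$ consist of $\min\{k,|\cY|\}$ most likely values of $Y$. A \emph{query} is a map from $\cX$ to $\cZ=\{0,\ldots,k-1\}$, $k\ge2$. The family $\cF$ of permitted queries contains all such maps, except in Section~\ref{sec:family}. Logarithms are natural, and throughout
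\[
\lambda=1-\rho,\qquad \bd=\frac{k-1}{k}.
\]

\begin{definition}\label{def:rec}
A \emph{query strategy} picks $F_t\in\cF$, $t=1,\ldots,n$, as a function of the transcript $(F^{t-1},Z^{t-1})$ and of private randomness independent of $X$. A \emph{mechanism} $W$ draws the response $Z_t\in\cZ$ from a conditional pmf $W_t(\cdot\,|X,F^t,Z^{t-1})$. It is \emph{$\rho$-recoverable} if, under every query strategy,
\begin{equation}\label{eq:rec}
P\big(Z_t=F_t(X)\,\big|\,X=x\big)\ge\rho,\qquad x\in\cX,\ 1\le t\le n.
\end{equation}
\end{definition}

\begin{definition}\label{def:priv}
The \emph{privacy} of $W$ is the minimum of $P(g(F^n,Z^n)\ne Y)$ over query strategies and estimators $g$. Its maximum over $\rho$-recoverable mechanisms is the \emph{adversarial $\rho$-privacy} $\Pi_n(\rho)$.
\end{definition}

\noindent\textit{Remark}: A user with a private random state is covered, upon averaging over the state. Randomized strategies and estimators are mixtures of deterministic ones, so allowing them does not change the minimum. The maximum exists by compactness, and $\Pi_n(\rho)$ is nonincreasing in $n$.

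\medskip
Define the largest conditional probability of a wrong response at time $t$ by
\[
e_t(x)=\max_{f\in\cF}\Big[1-W_t\big(f(x)\,\big|\,x,(F^{t-1},f),Z^{t-1}\big)\Big].
\]
It is a function of the transcript before time $t$.

\begin{lemma}\label{lem:worst}
If $W$ is $\rho$-recoverable, then $\E[e_t(x)\,|\,X=x]\le\lambda$ for all $x$ and $t$, under every query strategy.
\end{lemma}
\begin{proof}
Apply~\eqref{eq:rec} to the strategy that follows the given one until time $t-1$ and then asks a maximizer in $e_t(x)$.
\end{proof}

Next, suppose that finitely many items with nonnegative weights receive labels in $\cZ$. Let $\ell(i)$ be the total weight with label $i$, and set
\[
\Delta(i)=\ell(i)-\frac1{k-1}\sum_{i'\ne i}\ell(i'),\qquad\text{so that}\quad\sum_{i\in\cZ}\Delta(i)=0.
\]

\begin{lemma}[cf.~\cite{Graham}]\label{lem:greedy}
There is a labeling in which, for every $i$, $\Delta(i)$ is at most the weight of each item with label $i$, and $\Delta(i)\le0$ if there is no such item.
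\end{lemma}
\begin{proof}
Take the items in decreasing order of weight, and give each a label whose current total is least. The last item to get label $i$ is the lightest with that label. If its weight is $u$, then $\ell(i)-u\le\ell(i')$ for all $i'$. If label $i$ is unused, then $\ell(i)=0$.
\end{proof}

The capacity of the $k$-ary symmetric channel with error rate $\delta$ is
\[
C(\delta)=D\big(\mathrm{Ber}(\delta)\,\|\,\mathrm{Ber}(\bd)\big),\qquad 0\le\delta\le\bd.
\]
It decreases from $\ln k$ to $0$. Since $C''\ge4$ and $C'(\bd)=0$,
\begin{equation}\label{eq:convex}
-C'(\delta)\ge4(\bd-\delta),\qquad C(\delta)-C(\delta')\ge2(\delta'-\delta)^2\quad\text{for }\delta\le\delta'\le\bd.
\end{equation}
Let $\delta_n(y)\in[0,\bd)$ solve $nC(\delta)=\ln(1/p(y))$ if $p(y)>k^{-n}$, and let $\delta_n(y)=0$ otherwise. In~\eqref{eq:psi} we read $\lambda/0$ as $\infty$.

\section{$\rho$-Privacy for Adaptively Chosen Queries}\label{sec:main}

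Set
\[
L=3kn,\qquad \eps=\Big(\frac{\ln L}{n}\Big)^{1/3},\qquad \zeta=\Big(\frac{\ln L}{n}\Big)^{1/2}.
\]

\begin{theorem}\label{thm:main}
Let $0\le\rho<1$, and let all $k$-valued queries be permitted. For every $n\ge1$, $P_X$ and $h$,
\[
\Psi_n(\rho)-\frac{3\zeta}{1-\rho}\ \le\ \Pi_n(\rho)\ \le\ \Psi_n(\rho)+\frac{17\eps}{1-\rho},
\]
with $\Psi_n$ as in~\eqref{eq:psi}. For fixed $P_X$ and $h$, $\Pi_n(\rho)$ converges to $\Psi_\infty(\rho)$ in~\eqref{eq:floor}, and a $\rho$-recoverable mechanism not depending on $n$ has privacy at least $\Psi_\infty(\rho)$ for every $n$.
\end{theorem}

\noindent\textit{Remarks}:

(i) For one response about a given $f$, the maximum privacy of $Y$ is
\[
1-\max\Big\{p^*,\ \rho\sum_i\max_yP(f(X)=i,Y=y)\Big\}
\]
by~\cite[Proposition 3]{NN}. Its minimum over $f$ is $1-\max\{p^*,\rho p(T)\}$. Since $\delta_1(y)=0$ for $y\notin T$, we get $\Pi_1=\Psi_1$.

(ii) Let $Y$ be uniform on $\lceil e^{nC(\delta)}\rceil$ values, $0<\delta<\bd$. Then $\Pi_n(\rho)\to\min\{1,\lambda/\delta\}$. Privacy is thus nearly complete at rates above the capacity $C(\lambda)$, and falls continuously below it.

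(iii) The querier in the converse needs to know neither $W$ nor $\rho$, except to decide whether to ignore the responses and guess a most likely value.

\subsection{Converse}

Guessing a most likely value gives $\Pi_n(\rho)\le1-p^*$. It remains to attain the second term in~\eqref{eq:psi} to within $17\eps/\lambda$. We may assume $\eps\le1/2$, so that $n\ge2$ and $\eps^3n=\ln L\ge2$.

Most queries will read off a fixed code, and serve only to nominate candidates for $Y$. A small random fraction are audits, in each of which the values of $Y$ compete for one unit of credit.

Given codewords $c(y)\in\cZ^n$ and a sequence $z^n$, let $d_t(y)$ be the number of $s\le t$ with $z_s\ne c_s(y)$. A value $y\notin T$ with $\delta_n(y)>0$ is \emph{nominated} at the first time $t\le n$, if any, at which
\begin{equation}\label{eq:nom}
d_t(y)+(n-t)\bd\le n\delta_n(y).
\end{equation}

\begin{lemma}\label{lem:code}
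There are codewords for which every $z^n$ nominates fewer than $L$ values.
\end{lemma}
\begin{proof}
Draw the codewords independently and uniformly, and fix $z^n$. Then $t\bd-d_t(y)$ is a zero-mean random walk, and $y$ is nominated iff the walk reaches $n(\bd-\delta_n(y))$ by time $n$. Doob's maximal inequality, applied to an exponential of the walk, bounds the probability of this by the Chernoff bound $e^{-nC(\delta_n(y))}=p(y)$. By independence, $L$ or more values are nominated with probability at most $(\sum_yp(y))^L/L!\le(e/L)^L<k^{-n}$. Take a union bound over $z^n$.
\end{proof}

\noindent\textit{The strategy}: Fix such codewords. At time $t$, the \emph{candidates} are the values nominated before time $t$, and the \emph{pool} consists of the other values outside $T$. For $y\notin T$ the querier keeps a number $M_y$, which is $0$ until $y$ is nominated and is then set to $1/L$. For the pool it keeps numbers $N_0,\ldots,N_n$, each initially $1/L$, with sum $N$. The \emph{credits} of $y\notin T$ and of the pool are
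\[
K_y=\frac{\ln(1+M_y)}{\eps},\qquad K_\circ=\frac{\ln(1+N)}{\eps}.
\]
Each $y\in T$ also has a credit $K_y$, initially $0$.

At time $t$ the querier draws an independent $B_t\sim\mathrm{Ber}(\eps)$. If $B_t=0$, it asks $F_t(x)=c_t(h(x))$. If $B_t=1$, it performs an audit:
\begin{enumerate}
\item Each candidate is an item of weight $M_y/(1+M_y)$. The pool, even if empty, is a single item of weight $\sum_{s\ge t}N_s/(1+N)$. Label these items by Lemma~\ref{lem:greedy}. All weights are at most $1$, so $1-\Delta(i)\ge0$ for all $i$.
\item Give every member of the pool the label of the pool. Give the members of $T$ distinct labels, uniformly at random. Let $F_t(x)$ be the label of $h(x)$.
\item On receiving $Z_t$, give each item the score $\xi=1$ if its label is $Z_t$, and $\xi=-1/(k-1)$ otherwise. Multiply each candidate's $M_y$ by its factor $1+\eps\xi$, and each $N_s$, $s\ge t$, by the factor of the pool. If a member of $T$ has label $Z_t$, add $1-\Delta(Z_t)$ to its credit.
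\end{enumerate}
In either case, nominations are then made according to~\eqref{eq:nom}. At the end the querier guesses $y$ with probability $K_y/K$, where $K=\sum_{y\in\cY}K_y$. If $K=0$, it guesses arbitrarily.

\medskip
\noindent\textit{The total credit}: Let $m=\sum_tB_t$ and $b=\eps m+(\ln L)/\eps$. Then
\begin{equation}\label{eq:moments}
\E\,b=2\eps^2n,\qquad \E|m-\eps n|\le\sqrt{\eps n}\le\eps^2n.
\end{equation}
Since $\ln(1+v)\le v$, an audit raises the credit of an item by at most its weight times its score. These products sum to $\Delta(Z_t)$. Hence an audit raises $K+K_\circ$ by at most $\Delta(Z_t)+1-\Delta(Z_t)=1$. Initially $K_\circ\le1/\eps$, and by Lemma~\ref{lem:code} all nominations together add at most $1/\eps$. So at the end
\begin{equation}\label{eq:total}
K+K_\circ\le m+2/\eps\le m+b.
\end{equation}
From now on we condition on $X=x$, and write $y=h(x)$ and $e_t=e_t(x)$. The ``past'' at time $t$ includes the querier's randomness before time $t$.

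\medskip
\noindent\textit{The case $y\in T$}: In an audit, $\Delta$ is determined by the past and the label of $y$ is uniform, so $1-\Delta(F_t(x))$ has conditional mean $1$. Whatever $F_t$ is, the response is correct with conditional probability at least $1-e_t$. Thus $K_y$ gains at least $\eps(1-e_t)$ in conditional mean at time $t$, and $\E K_y\ge\eps n\rho$ by Lemma~\ref{lem:worst}. The guess is correct with probability at least
\[
\frac{K_y-(K-\eps n)^+}{\eps n}.
\]
By~\eqref{eq:moments} and~\eqref{eq:total}, the probability of error is at most $\lambda+3\eps$.

\medskip
\noindent\textit{The case $y\notin T$}: We may assume $\delta_n(y)\ge\lambda$, as otherwise the required bound on the error exceeds $1$. Let $\tau$ be the time at which $y$ is nominated, with $\tau=n$ if it never is. Put
\[
\xi_t=1-\frac{\mathbf 1(Z_t\ne F_t(x))}{\bd},\qquad A_s=\sum_{t\le s}e_t.
\]
In an audit, $\xi_t$ is the score of the pool if $t\le\tau$, and that of $y$ if $t>\tau$. Using $N\ge N_\tau$ and $\ln(1+v)\ge v-v^2$ for $|v|\le1/2$, we get
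\begin{equation}\label{eq:regret}
K_\circ\ge\sum_{t\le\tau}B_t\xi_t-b,\qquad K_y\ge\sum_{t>\tau}B_t\xi_t-b.
\end{equation}

Given the past, $B_t\xi_t$ has mean at least $\eps(1-e_t/\bd)$ and variance at most $\eps$. Likewise, $\mathbf 1(Z_t\ne c_t(y))$ has mean at most $e_t+\eps$ and variance at most $1/4$. Center each sequence by its conditional means, and let $D$ and $D'$ be the respective largest absolute partial sums. By Doob's $L^2$ inequality,
\begin{equation}\label{eq:doob}
\E D\le2\sqrt{\eps n}\le2\eps^2n,\qquad \E D'\le\sqrt n\le\eps n.
\end{equation}
From~\eqref{eq:total} and~\eqref{eq:regret},
\begin{align}
K-K_y&\le\eps A_n/\bd+|m-\eps n|+D+3b,\label{eq:others}\\
K_y&\ge\eps\big(n-\tau-(A_n-A_\tau)/\bd\big)-2D-b.\label{eq:own}
\end{align}
The left side of~\eqref{eq:nom} exceeds $n\delta_n(y)$ at time $\tau-1$, and it falls by less than $1$ in a step. Also $d_\tau(y)\le A_\tau+\eps n+D'$. Therefore
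\begin{equation}\label{eq:late}
A_\tau+(n-\tau)\bd\ge n\delta_n(y)-1-\eps n-D'.
\end{equation}
Now set
\[
U=\eps A_n/\bd+V,\qquad V=|m-\eps n|+2D+3b+2\eps(1+\eps n+D').
\]
By~\eqref{eq:others}, $K-K_y\le U$. By~\eqref{eq:own}, \eqref{eq:late} and $\bd\ge1/2$, we have $U+K_y\ge\eps n\delta_n(y)/\bd$. So, given the whole interaction, the guess is wrong with probability at most
\[
\frac{U}{U+K_y}\le\frac1{\delta_n(y)}\Big(\frac{A_n}{n}+\frac{V}{\eps n}\Big).
\]
Lemma~\ref{lem:worst} gives $\E A_n\le\lambda n$. By~\eqref{eq:moments}, \eqref{eq:doob} and $\eps n\ge1$, we have $\E V\le(1+4+6+6)\eps^2n$. The probability of error is thus at most $\lambda/\delta_n(y)+17\eps/\lambda$.

Averaging the two cases over $x$ proves the upper bound.\hfill$\blacksquare$

\subsection{Achievability}\label{sec:ach}

If $\rho\le1/k$, uniformly random responses are $\rho$-recoverable and have privacy $1-p^*$. In this case $\Psi_\infty(\rho)=1-p^*$, because $p(T)\le kp^*$, and all remaining assertions follow.

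Let $\rho>1/k$, so that $\lambda<\bd$. Set $\nu(y)=\bd$ for $y\in T$, and
\[
\nu(y)=\min\big\{\bd,\ \max\{\lambda,\delta_n(y)+2\zeta\}\big\},\qquad y\notin T.
\]
Before the first query the user picks one of the following modes, with probabilities that depend only on $Y$, and keeps it throughout.
\begin{itemize}
\item \emph{Mode $y'$}, for $y'\in\cY$. Take $X'=X$ if $y'=Y$, and otherwise draw $X'$ from $P_{X|Y=y'}$. Answer every query $f$ by $f(X')$.
\item \emph{Noisy mode}. Pass each $F_t(X)$ independently through the $k$-ary symmetric channel with error rate $\nu(Y)$.
\end{itemize}
Let $\beta$ be $\lambda/\bd$ times the $k$th largest value of $p$, with $\beta=0$ if $|\cY|<k$. The joint probability of $Y=y$ and the noisy mode is $\beta$ for $y\in T$, and $\lambda p(y)/\nu(y)$ for $y\notin T$. Put
\[
H(y)=\begin{cases}\rho p(y)-\beta/k,&y\in T,\\ p(y)\big(1-\lambda/\nu(y)\big),&y\notin T.\end{cases}
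\]
These numbers are nonnegative, and
\begin{equation}\label{eq:S}
S:=\beta+\sum_yH(y)=\rho p(T)+\sum_{y\notin T}p(y)\Big(1-\frac{\lambda}{\nu(y)}\Big).
\end{equation}
If $S<p^*$, raise $H$ by $p^*-S$ at a most likely value in $T$. Now $\beta+\sum_yH(y)=\max\{S,p^*\}$.

The joint probability of $Y=y$ and mode $y$ is $H(y)$. For $y\notin T$ this exhausts $p(y)$. For $y\in T$ a mass $p(y)-\beta-H(y)$ remains. It equals $\lambda p(y)-\bd\beta\ge0$ if $H(y)$ was not raised, and $\sum_{y'\ne y}H(y')$ if it was. In both cases it is at most $\sum_{y'\ne y}H(y')$. Spread it over the modes $y'\ne y$, giving mode $y'$ at most $H(y')$.

This mechanism is $\rho$-recoverable. For $y\notin T$ each response is wrong with probability $(\lambda/\nu(y))\nu(y)=\lambda$. For $y\in T$ it is right with probability at least $(H(y)+\beta/k)/p(y)\ge\rho$.

Fix a deterministic query strategy. The best estimator succeeds with probability $\sum_{z^n}\max_yP(Y=y,Z^n=z^n)$. We split each joint probability into three parts and bound their contributions separately.

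(a) \emph{Modes $y'\in\cY$.} Given $Y=y$ and mode $y'$, the pmf $Q_{y'}$ of $Z^n$ does not depend on $y$. This part is therefore at most $\sum_{y'}H(y')Q_{y'}(z^n)$ for every $y$, and contributes at most $\sum_{y'}H(y')$.

(b) \emph{The noisy mode with $\nu(y)=\bd$.} The responses are uniform and the mode has joint probability at most $\beta$ with $Y=y$. This part contributes at most $\beta$.

(c) \emph{The noisy mode with $\nu=\nu(y)<\bd$.} Here $\nu-\zeta\ge\delta_n(y)+\zeta$. By Hoeffding's inequality, fewer than $n(\nu-\zeta)$ responses are wrong with probability at most $e^{-2n\zeta^2}=L^{-2}$. Given $X$, a sequence with $j$ wrong responses has probability $(1-\nu)^{n-j}(\nu/(k-1))^j$, which decreases in $j$. At $j=n(\nu-\zeta)$ this expression is at most $k^{-n}e^{nC(\nu-\zeta)}$, by Gibbs' inequality. By~\eqref{eq:convex},
\[
p(y)\,k^{-n}e^{nC(\nu-\zeta)}\le k^{-n}L^{-2}.
\]
So this part contributes at most $2L^{-2}\le\zeta$.

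The privacy is thus at least $1-\max\{S,p^*\}-\zeta$. Since $\lambda/\nu(y)\ge\min\{1,\lambda/\delta_n(y)\}-2\zeta/\lambda$ for $y\notin T$, the lower bound follows from~\eqref{eq:S}.

If instead we take $\nu\equiv\bd$, then part (c) is absent, the mechanism does not depend on $n$, and its privacy is at least $\Psi_\infty(\rho)$. For a fixed prior $\delta_n(y)\to\bd$, so $\Psi_n(\rho)\to\Psi_\infty(\rho)$. This completes the proof of Theorem~\ref{thm:main}.\hfill$\blacksquare$

\subsection{A Query Strategy Known to the User}

The audits above rely on~\eqref{eq:rec} holding for all strategies. When $p(T)$ is small, the user gains little even if it knows the strategy and need only be accurate on average over time.

\begin{proposition}\label{prop:known}
Let $0\le\rho<1$. There are a deterministic query strategy and an estimator with the following property. If, under this strategy alone, a mechanism satisfies
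\[
\frac1n\sum_{t=1}^nP\big(Z_t=F_t(X)\,\big|\,X=x\big)\ge\rho,\qquad x\in\cX,
\]
then the probability of error is at most
\[
\sum_{y\in\cY}p(y)\min\Big\{1,\frac{\lambda}{\delta_n(y)}\Big\}+\frac{3\zeta}{\lambda}\ \le\ \Psi_n(\rho)+p(T)+\frac{3\zeta}{\lambda}.
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:known}.
\end{proof}

In particular, $|\Pi_n(\rho)-\Psi_n(\rho)|\le p(T)+3\zeta/\lambda$, which sharpens Theorem~\ref{thm:main} for diffuse priors.

\section{Unlimited Queries from a Given Family}\label{sec:family}

Now let $\cF$ be any nonempty family of queries. In Definition~\ref{def:priv}, replace the probability of error by an expected loss $\E\,\psi(X,g)$, where $\psi$ is real-valued and the estimate $g$ ranges over a finite set. Consider the polytope
\[
\cA(\cF)=\Big\{a\in[0,1]^{\cX}:\ \sum_{i\in\cZ}\ \max_{x\in f^{-1}(i)}a(x)\le1\ \text{ for all }f\in\cF\Big\},
\]
where an empty maximum is $0$. It consists of the accuracies that can be promised to all data values at once, for every query, without consulting the data.

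\begin{definition}
A \emph{$\rho$-release} is a channel from $X$ to a vertex $A$ of $\cA(\cF)$ such that $\E[A(x)\,|\,X=x]\ge\rho$ for all $x$. Its privacy is $\min_g\E\,\psi(X,g(A))$.
\end{definition}

\begin{theorem}\label{thm:family}
For every $P_X$, $\cF$, $\psi$ and $0\le\rho\le1$, the limit of $\Pi_n(\rho)$ as $n\to\infty$ equals the maximum privacy of a $\rho$-release.
\end{theorem}

\begin{proof}
\textit{Converse}: Let $W$ be optimal for $n$ queries, and let the $F_t$ be independent and uniform on $\cF$. By the chain rule, $I(X;Z_t|F^t,Z^{t-1})\le(\ln r)/n$ for some $t$. Let $Q_f$ be the conditional pmf of $Z_t$ given the earlier transcript and $F_t=f$. Let $Q_{f,x}$ be this pmf given also $X=x$. Put $\hat a(x)=\min_fQ_f(f(x))$. Then $\hat a\in\cA(\cF)$, since $\hat a\le Q_f(i)$ on $f^{-1}(i)$. Moreover,
\[
\hat a(x)\ge1-e_t(x)-\sum_{f\in\cF}\|Q_{f,x}-Q_f\|_{\rm TV}.
\]
By Lemma~\ref{lem:worst} and the inequalities of Pinsker and Jensen,
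\[
\E[\hat a(x)\,|\,X=x]\ge\rho-\frac{|\cF|}{P_X(x)}\sqrt{\frac{\ln r}{2n}}.
\]
The querier can compute $\hat a$ and draw a vertex with conditional mean $\hat a$. The resulting channel from $X$ to the vertices has privacy at least $\Pi_n(\rho)$. Any limit point of these channels is a $\rho$-release, and by continuity its privacy is at least $\lim_n\Pi_n(\rho)$.

\textit{Achievability}: The user draws $A$ once. It answers each query $f$ from a pmf that depends only on $(A,f)$ and gives each symbol $i$ probability at least $\max_{x\in f^{-1}(i)}A(x)$. Given $X=x$, $A$, the past and the query, the response is right with probability at least $A(x)$, so~\eqref{eq:rec} holds. The transcript is conditionally independent of $X$ given $A$, so its privacy is at least that of the release.
\end{proof}

An \emph{atom} is a maximal subset of $\cX$ on which all queries in $\cF$ are constant. Let $x_1,\ldots,x_J$ be most likely elements of the $J$ atoms, ordered so that $p_j=P_X(x_j)$ is nonincreasing.

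\begin{corollary}\label{cor}
Suppose that $J\ge k$ and that any $k$ atoms receive distinct values under some $f\in\cF$. For the probability of error in estimating $X$,
\[
\lim_n\Pi_n(\rho)=1-\max\Big\{p_1,\ \rho\sum_{j\le k}p_j+\frac{k\rho-1}{k-1}\sum_{j>k}p_j\Big\}.
\]
\end{corollary}

\noindent\textit{Remarks}: (i) For a single surjective query, this is the formula of~\cite[Theorem 2]{NN}. (ii) For $k=2$ the hypothesis holds for every family containing a nonconstant query. So, in the limit, asking for single bits of a binary database is as effective for guessing it as asking for arbitrary binary functions.

\begin{proof}
Given a released vertex $a$, write $a_j=a(x_j)$. Any $k$ of the $a_j$ sum to at most $1$. Guess $x_j$ with probability $a_j$ if $j\le k$, and with probability $(ka_j-1)^+/(k-1)$ if $j>k$. We check that these sum to at most $1$. Let $\sigma=\sum_{j\le k}a_j\le1$, and let $I$ be the set of $j>k$ with $a_j>1/k$. Then $s=|I|<k$. If $s\ge1$, add $k-s$ of the first $k$ indices to $I$ and average over their choice, to get $\sum_{j\in I}a_j+(k-s)\sigma/k\le1$. Hence
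\[
\sum_{j\in I}\frac{ka_j-1}{k-1}\le\frac{(k-s)(1-\sigma)}{k-1}\le1-\sigma.
\]
This estimator and the constant guess $x_1$ give the converse, by Theorem~\ref{thm:family}.

For achievability, use the mechanism of Section~\ref{sec:ach} with $\nu\equiv\bd$, with atoms in place of the values $y$, and with $p_j$ in place of $p(y)$. That construction does not need the weights to sum to $1$. The responses depend on $X$ only through its atom, so the probability of success is $\sum_{z^n}\max_jp_jP(z^n|x_j)$. This equals $p_1$ for $\rho\le1/k$, and otherwise is at most $\max\{p_1,S\}$ by parts (a) and (b).
\end{proof}

\section{Queries in Rounds}\label{sec:rounds}

We return to unrestricted queries and to the probability of error for $Y$. Suppose now that the querier submits $R$ batches of $n$ queries, each chosen on the basis of the earlier batches and their responses. The user answers each batch jointly. As before, each response must be right with probability at least $\rho$, for every data value and every such strategy. Let $\Pi^{(R)}(\rho)$ be the infimum over $n$ of the maximum privacy. Let $\mu_k$ be the mean of the largest of $k$ independent standard normal rvs.

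\begin{theorem}\label{thm:rounds}
Let $\rho=1/k+\gamma<1$ with $\gamma>0$, and put $s=1-\Pi^{(R)}(\rho)$.

(i) For each $\eta>0$ there is $c_0=c_0(k,\eta)>0$ such that $R\gamma\le c_0$ implies
\[
(1-\eta)\frac{kR\gamma^2}{\mu_k^2}\ \le\ s\ \le\ (1+\eta)\frac{kR\gamma^2}{\mu_k^2}+\sqrt{p^*}.
\]

(ii) There are $c_1,c_2>0$, depending only on $k$, such that for all $R$ and $\gamma$,
\[
c_1\min\{\gamma,R\gamma^2\}\le s\le c_2\min\{\gamma,R\gamma^2\}+\sqrt{p^*}.
\]
\end{theorem}

\noindent\textit{Remark}: For $k=2$ and a diffuse prior, each round adds about $\frac\pi2(2\rho-1)^2$ to the probability of success while $R\gamma$ is small. Unlimited adaptivity gives about $2\rho-1$, by~\eqref{eq:floor}.

\subsection{Converse}

We need a random query that is nearly balanced for the current posterior. The following lemma is proved in Appendix~\ref{app:bal}.

\begin{lemma}\label{lem:bal}
For each $\eta>0$ there is $c=c(k,\eta)$ with the following property. For every pmf $w$ on $\cY$ there is a random map $G:\cY\to\cZ$ such that, for every pmf $w'=w+d$,
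\[
\E\max_iw'\big(G^{-1}(i)\big)\le\frac1k+(1+\eta)\frac{\mu_k}{\sqrt k}\|d\|_2+c\big(\|w\|_\infty+\|d\|_\infty\big).
\]
\end{lemma}

Take an optimal mechanism for batch size $n$. Let $w_j$ be the posterior pmf of $Y$ after $j$ rounds, and let $d_j=w_j-w_{j-1}$. In round $j$ the querier asks $G_1\circ h,\ldots,G_n\circ h$, where the $G_l$ are independent copies of the map in Lemma~\ref{lem:bal} for $w=w_{j-1}$. The posteriors form a martingale and $\E\|w_R\|_\infty\le s$. Hence
\[
\E\|w_j\|_\infty\le s,\qquad \E\|d_j\|_\infty\le2s,\qquad \sum_{j=1}^R\E\|d_j\|_2^2\le\E\|w_R\|_2^2\le s.
\]
Given the transcript through round $j$, the $l$th response is right with probability at most $\max_iw_j(G_l^{-1}(i))$. Average over $l$. The empirical distribution of the $G_l$ is within expected total variation $\sqrt{k^r/n}$ of the law of $G$, so
\[
\gamma\le(1+\eta)\frac{\mu_k}{\sqrt k}\,\E\|d_j\|_2+3cs+\sqrt{k^r/n}.
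\]
Averaging over $j$, using the Cauchy--Schwarz inequality and letting $n\to\infty$ gives
\begin{equation}\label{eq:rounds}
\gamma\le(1+\eta)\mu_k\sqrt{\frac{s}{kR}}+3cs.
\end{equation}
One of the two terms is at least $\gamma/2$, which proves the lower bound in (ii). For (i), we may assume $\eta<1$ and $s\le kR\gamma^2/\mu_k^2$. Then $3cs\le\eta\gamma$ once $R\gamma$ is small, and~\eqref{eq:rounds} gives $s\ge(\frac{1-\eta}{1+\eta})^2kR\gamma^2/\mu_k^2$. Replacing $\eta$ by $\eta/4$ proves the lower bound in (i).\hfill$\blacksquare$

\subsection{Achievability}

Put $\theta=(1+\eta)k\gamma^2/\mu_k^2$. The user forms a multiset $S_1$ from $X$ and a Poisson$(1/\theta)$ number of independent decoys with pmf $P_X$. For $j\ge2$, it obtains $S_j$ from $S_{j-1}$ by keeping $X$ and keeping each decoy independently with probability $\kappa_j=(j-1)/j$. Thus $|S_j|-1$ is Poisson$(1/(j\theta))$. The responses in round $j$ will depend only on the multisets $S_1,\ldots,S_j$, the queries and fresh randomness.

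\textit{Privacy}: The numbers of decoys with a given value and a given last round are independent Poisson rvs. The event $X=x$ adds one to the count for $(x,R)$, whose mean is $P_X(x)/(R\theta)$. This multiplies the likelihood by the observed count divided by that mean. So, given all the multisets, the posterior of $X$ is the empirical pmf of $S_R$. Let $m_y$ count the members of $S_R$ that $h$ maps to $y$. Given its size, $S_R$ is an independent sample from $P_X$. Since $\max_ym_y\le1+(\sum_ym_y(m_y-1))^{1/2}$, the querier succeeds with probability at most
\begin{equation}\label{eq:decoy}
\E\frac{\max_ym_y}{|S_R|}\le\E\frac1{|S_R|}+\sqrt{p^*}\le R\theta+\sqrt{p^*}.
\end{equation}

\textit{Responses}: Consider a query $f$ in round $j\ge2$, and let $v=|S_{j-1}|$. If $v<k^3$, answer uniformly. Otherwise group the members of $S_{j-1}$ by their $f$-values. Pad each of the $k$ groups with dummies, if needed, up to size $\lfloor v/k^3\rfloor$, and let $v_i$ be the resulting sizes. Thin the dummies like decoys, and let $N_i$ count the survivors in group $i$. Call $\mathrm{Bin}(v_i,\kappa_j)$ the \emph{reference law} of $N_i$.

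In round $1$, put $v=1/\theta$ and $v_i=v\max\{P(f(X)=i),k^{-3}\}$, and take Poisson$(v_i)$ as the reference law. Let $N_i$ count the members of $S_1$ with $f$-value $i$, plus an independent Poisson number of dummies with mean $v_i-vP(f(X)=i)$.

Condition on $X=x$, on $S_1,\ldots,S_{j-1}$, on the earlier responses and on the queries so far. The $N_i$ are then independent. Each has its reference law, except that $N_{f(x)}$ has the size-biased version of that law. Let $\bar N_i$, $\sigma_i$ and $q_i$ be the mean, standard deviation and quantile function of the $i$th reference law. Let $U_i$ be the randomized probability integral transform of $N_i$ under that law. Then $U_i$ is uniform on $[0,1]$ for $i\ne f(x)$, and has density $q_i/\bar N_i$ for $i=f(x)$. So if $f(x)=i$, the index $I=\arg\max_{i'}U_{i'}$ equals $i$ with probability $1/k+g_i$, where
\begin{equation}\label{eq:g}
g_i=\frac{\sigma_i}{\bar N_i}\int_0^1u^{k-1}\,\frac{q_i(u)-\bar N_i}{\sigma_i}\,du\ \ge0.
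\end{equation}
Put $g^*=\max_ig_i$ and $\Gamma=\sum_ig_i$. The user answers $I$ with probability proportional to $1$, and answers the fixed symbol $i$ with probability proportional to $g^*-g_i$, for each $i$. Whatever $f(x)$ is, the response is right with conditional probability
\begin{equation}\label{eq:equal}
\frac{1/k+g^*}{1+kg^*-\Gamma}\ge\frac1k+\frac{\Gamma}{k(1+k\Gamma)}.
\end{equation}

\textit{Recoverability}: Let $R\gamma\to0$. All $o(1)$ terms below are uniform in $j$, $f$, $x$ and $P_X$. For $j\ge2$, Chebyshev's inequality gives $(j-1)\theta v=1+o(1)$ with probability $1-o(1)$. On this event $\sigma_i^2\ge\lfloor v/k^3\rfloor/(2j)\to\infty$, because $R^2\theta\to0$. In round $1$, $\sigma_i^2\ge1/(k^3\theta)\to\infty$. Standardized binomial and Poisson laws with diverging variance converge to the standard normal law, together with their second moments, so their quantile functions converge in $L^2$. The integral in~\eqref{eq:g} is therefore $\mu_k/k+o(1)$.

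Next, $\sum_iv_i^{-1/2}\ge k^{3/2}v^{-1/2}$. This follows from convexity if no group is padded, and from a single padded term otherwise. Also, $\sigma_i/\bar N_i$ equals $((j-1)v_i)^{-1/2}$ for $j\ge2$, and $v_i^{-1/2}$ for $j=1$. Hence, with probability $1-o(1)$,
\[
\Gamma\ge(1-o(1))\,\mu_k\sqrt{k\theta}=(1-o(1))\,k\gamma\sqrt{1+\eta}.
\]
The right side of~\eqref{eq:equal} increases in $\Gamma$, and the conditional accuracy is always at least $1/k$. So each response is right with probability at least $1/k+(1-o(1))\gamma\sqrt{1+\eta}$, which exceeds $\rho$ for small $R\gamma$. With~\eqref{eq:decoy}, this proves (i).

For (ii), use (i) with $\eta=1$ when $R\gamma\le\min\{1,c_0(k,1)\}$. Otherwise use the mechanism of Theorem~\ref{thm:main} that does not depend on $n$. It gives $s\le1-\Psi_\infty(\rho)\le k\gamma/(k-1)+p^*$.\hfill$\blacksquare$

\section{Discussion}\label{sec:disc}

The mechanism of Section~\ref{sec:ach} decides once whether to be truthful, and when it is, a persistent querier learns the data. Its guarantee concerns the average probability of error and does not imply differential privacy. Theorem~\ref{thm:main} shows that, for large $n$, no more gradual mechanism does appreciably better by this criterion. It also needs memory, so our results do not address the questions in~\cite{NN} about conditionally independent responses.

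Several matters remain open. We do not know whether the error term of order $(\ln n/n)^{1/3}$ can be improved for all priors, as it can for diffuse ones. Theorem~\ref{thm:family} gives only a limit, and a counterpart of~\eqref{eq:psi} for restricted families, such as counting queries, is missing. The leading constant in Theorem~\ref{thm:rounds} is undetermined when $R\gamma$ is of order $1$. Lastly, our queriers track every value of $Y$, and so are not computationally efficient for large databases.

\appendices

\section{Proof of Proposition~\ref{prop:known}}\label{app:known}

The second inequality is immediate from~\eqref{eq:psi}. For the first, we may assume $\zeta<\lambda/2$ and that $\cY'=\{y:\delta_n(y)\ge\lambda\}$ is nonempty. For $y\in\cY'$ put
\[
\delta_y=\delta_n(y)-\zeta\ge\frac\lambda2,\qquad
a_y=-\delta_yC'(\delta_y)=\delta_y\ln\frac{(k-1)(1-\delta_y)}{\delta_y},\qquad
\alpha_y=\frac{\ln(k(1-\delta_y))}{a_y}.
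\]
By~\eqref{eq:convex}, $a_y\ge2\lambda\zeta\ge1/n$. A direct calculation gives $\alpha_y=1+C(\delta_y)/a_y\ge1$.

Each query assigns a label to every $y$. Start with $M_y=e^{-nC(\delta_y)}\le p(y)$. Multiply $M_y$ by $k(1-\delta_y)$ when the response agrees with the label of $y$, and by $k\delta_y/(k-1)$ when it does not. If there are $j_t(y)$ disagreements among the first $t$ responses, then
\begin{equation}\label{eq:M}
\frac{\ln M_y(t)}{a_y}=n-\alpha_y(n-t)-\frac{j_t(y)}{\delta_y}.
\end{equation}
Let $K_y=\ln(1+M_y)/a_y$ and $K=\sum_{y\in\cY'}K_y$, so that $K(0)\le1/(2\lambda\zeta)\le n\zeta/(2\lambda)$. The weight $u_y$ of $y$ is the amount by which an agreement would raise $K_y$. The strategy labels $\cY'$ by Lemma~\ref{lem:greedy}, and the other values arbitrarily.

The multiplier of $M_y$ averages to $1$ over the $k$ possible responses. By concavity, a disagreement lowers $K_y$ by at least $u_y/(k-1)$. So $K$ rises by at most $\Delta(Z_t)$, which is at most the weight of every agreeing $y$. Moreover $u_y\le\alpha_y$, and a disagreement lowers $K_y$ by at most $1/\delta_y-\alpha_y$.

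We claim that $K(n)\le n(1+\zeta/\lambda)$ for every sequence of responses. This is clear if no weight ever exceeds $1$. Otherwise, among the values whose weight ever exceeds $1$, choose $y$ with the largest $\alpha_y$. All weights at all times are then at most $\alpha_y$. It follows that $K-K_y-j_t(y)/\delta_y$ never increases. Indeed, on an agreement with $y$, $K$ rises by no more than $K_y$ does. On a disagreement, $K-K_y$ rises by at most $\alpha_y+(1/\delta_y-\alpha_y)$.

Let $t$ be such that $u_y>1$ after $t$ responses. By the preceding observation and~\eqref{eq:M},
\[
K(n)\le K(0)+K_y(t)+\frac{j_t(y)}{\delta_y}+\alpha_y(n-t)=K(0)+n+\frac{\ln(1+1/M_y(t))}{a_y}.
\]
Since $1<u_y\le kM_y(t)/a_y$, we have $1/M_y(t)\le kn$. The last term is thus at most $(\ln L)/(2\lambda\zeta)=n\zeta/(2\lambda)$, which proves the claim.

The estimator guesses $y$ with probability $K_y(n)/K(n)$. Given $X=x$ with $y=h(x)\in\cY'$, \eqref{eq:M} yields $\E K_y(n)\ge n(1-\lambda/\delta_y)$. The probability of error is therefore at most
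\[
\frac{\lambda}{\delta_y}+\frac\zeta\lambda\le\frac{\lambda}{\delta_n(y)}+\frac{3\zeta}{\lambda}.
\]
Averaging over $x$ completes the proof.\hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:bal}}\label{app:bal}

Fix an integer $B$. Add points with $w=w'=0$ so that $kB$ divides $|\cY|$. Sort $\cY$ by $w$ and cut it into consecutive blocks of size $kB$. Independently in each block, let $G$ give each label to exactly $B$ members, uniformly at random. Within a block, the $w$-mass of a label exceeds $1/k$ of the block's mass by at most $B$ times the range of $w$ on the block. These ranges sum to at most $\|w\|_\infty$, so
\[
w\big(G^{-1}(i)\big)\le1/k+B\|w\|_\infty,\qquad i\in\cZ.
\]

Since $d$ sums to zero, the vector $D=(d(G^{-1}(i)))_{i\in\cZ}$ is a sum of independent centered block vectors, whose coordinates are bounded by $2B\|d\|_\infty$. Its coordinates are exchangeable and sum to zero. By the variance formula for sampling without replacement, $D$ has the covariance of $\sigma(\xi_i-\bar\xi)_{i\in\cZ}$ for some $\sigma\ge0$ with
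\[
\sigma^2\le\frac{B}{kB-1}\|d\|_2^2.
\]
Here the $\xi_i$ are independent standard normal rvs and $\bar\xi$ is their average.

Along any sequence of instances with $B\|d\|_\infty/\sigma\to0$, the Lindeberg central limit theorem shows that $D/\sigma$ converges in law to $(\xi_i-\bar\xi)_i$. Second moments are bounded, so $\E\max_iD_i/\sigma\to\mu_k$. Hence there is $c'=c'(k,\eta)$ such that
\[
\E\max_iD_i\le(1+\eta/2)\mu_k\sigma\qquad\text{whenever }\sigma>c'B\|d\|_\infty.
\]
Otherwise $\E\max_iD_i\le\sqrt k\,\sigma\le\sqrt k\,c'B\|d\|_\infty$. The lemma follows on choosing $B$ so large that $(1+\eta/2)\sqrt{kB/(kB-1)}\le1+\eta$.\hfill$\blacksquare$

\end{document}
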